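# Sharp Dimension Bounds for Approximately Synchronous Models of Inertial Navigation Systems with Gyroscope Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer for an Inertial Navigation System (INS) is synchronous if its error does not move while its corrections are switched off. Van Goor, Hamel and Mahony used this property to build a 25-state plug-and-play observer, and asked for sensor bias to be added to their design. This paper determines, up to absolute constant factors, how many states are needed to keep synchrony within a tolerance $\varepsilon$ for a time $T$ when the gyroscope has an unknown constant bias. We take the worst case over bounded inputs, with a rate bound at least as large as the bias bound, and allow any model whose state depends continuously on the input. In units where the bias and the specific acceleration are bounded by one, the answer for all $T>0$ and $0<\varepsilon\le1$ is

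$$1+TL^2+\Big(\frac{L}{\log(2+L/T)}\Big)^3,\qquad L=\log\frac{2+T}{\varepsilon}.$$

At a fixed tolerance the dimension therefore grows like $T\log^2T$, faster than the time for which the corrections are off. The lower bound persists if only the value of a Lyapunov function, initially of the standard quadratic form, must stay nearly constant. We also determine the order of the number of bits required, with no continuity assumption.

## 1 Introduction

An INS propagates attitude, velocity and position from the readings of an Inertial Measurement Unit (IMU), and corrects them when other sensors report. Lageman *et al.* [2] formalised *synchrony*, the property that some error between system and observer is constant during propagation. Van Goor *et al.* [1] obtained it for the unbiased INS using an auxiliary state in the group $\mathbf{SIM}_2(3)$. Their Lyapunov function changes only through the correction terms, so corrections for different sensors can be designed separately and added. Saha *et al.* [4] applied the method to landmark-inertial SLAM with intermittent position fixes. The conclusion of [1] asks for bias estimation to be included in the design, and Berkane's recent tutorial [5] lists this as open.

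The difficulty lies in the gyroscope. Barrau and Bonnabel [9] observed that accelerometer bias alone can be preintegrated exactly. For gyroscope bias, Forster *et al.* [7] and Delama *et al.* [8] use first-order corrections, and the symmetries compared by Fornasier *et al.* [6] all leave state-dependent terms in the error dynamics.

The closest earlier result is due to van Goor and Mahony [3, Theorem 4.4], who proved that an exactly synchronous model requires a finite-dimensional accessibility algebra. This excludes gyroscope bias, since repeated brackets with the drift produce polynomials in the bias of unbounded degree. It does not say how large an approximately synchronous model must be, or whether a model of fixed size can keep a fixed tolerance for all time. We answer both questions (Table 1).

| Gyroscope bias | Synchrony | States | Reference |
|---|---|---|---|
| None | Exact | 25 suffice | [1] |
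| Unknown | Exact | No finite number | Follows from [3] |
| Unknown | $\varepsilon$ fixed, $T\to\infty$ | Order $T\log^2T$ | Theorem 6.2 |
| Unknown | $T$ fixed, $\varepsilon\to0$ | Order $\big(\log\frac1\varepsilon/\log\log\frac1\varepsilon\big)^3$ | Theorem 6.2 |

*Table 1: Size of synchronous INS models. The last two rows use the definitions of Section 3.*

Our contributions are as follows.

1. We construct a slow rotation manoeuvre of duration $O(k)$ during which the accelerometer can produce about $k^3$ independent polynomials of the bias in the velocity, each at amplitude $e^{-O(k)}$. Repetitions of the manoeuvre remain independent, with no loss in conditioning.
2. We deduce matching worst-case bounds on states and bits, uniformly in $T$ and $\varepsilon$, under the assumptions of Section 3.
3. We extend the lower bound to models that keep only a Lyapunov function nearly constant. When $\varepsilon\le(2+T)^{-2}$, we extend it to attitude alone.

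The upper bound is a higher-order, piecewise form of the bias correction in [7], and the main work is the lower bound. Generating polynomials of an unknown parameter with a common input is an idea from ensemble control, due to Li and Khaneja [10]; see also Beauchard *et al.* [11]. The use of the Borsuk–Ulam theorem follows Stesin [13] and DeVore *et al.* [12]. To our knowledge, the construction of the manoeuvre is new. It is designed with complex, nonphysical pulses and then carried to physical ones by analytic continuation.

Sections 2 and 3 give the notation and the problem. Section 4 constructs a model, Section 5 constructs the difficult inputs, and Section 6 proves the main theorem. Section 7 concludes, and the appendix contains three elementary lemmas.

## 2 Preliminaries

### 2.1 Matrices and Polynomials

We write $|\cdot|$ for the Euclidean or Hermitian norm, $\|\cdot\|$ for the operator norm, and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ for the standard basis. Transposition does not conjugate, and $x^\times y=x\times y$ for $x,y\in\mathbb C^3$. For a scalar or vector polynomial $f$, the norm $|f|$ is that of its vector of monomial coefficients. For a multi-index, $|\gamma|$ is the sum of its entries.

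The letters $c,C$ denote positive absolute constants that may change from line to line. Constants with subscripts are absolute and fixed.

Define

$$\nu_1=\mathbf e_1+\mathrm i\mathbf e_2,\qquad \nu_2=\mathbf e_2+\mathrm i\mathbf e_3,\qquad \nu_3=\mathbf e_3+\mathrm i\mathbf e_1,\qquad \ell_i(b)=\nu_i^\top b,$$

with indices modulo 3, and write $\ell^\gamma=\prod_i\ell_i^{\gamma_i}$. Then $\nu_r^\top\nu_r=0$ and $\nu_r^\top\nu_{r+1}=\mathrm i$. It follows that the $\nu_r$ form a basis of $\mathbb C^3$, that $(\nu_r^\times)^2=\nu_r\nu_r^\top$, and that $(\nu_r^\times)^3=0$. The ranges of the $\nu_r^\times$ are distinct planes, so they span $\mathbb C^3$.

### 2.2 Quaternions

For a complex quaternion $q=(q_0,\vec q\,)\in\mathbb C^4$, let

$$M(q)=(q_0^2-\vec q^{\,\top}\vec q\,)I+2\vec q\,\vec q^{\,\top}+2q_0\vec q^{\,\times}.$$

The map $M$ is multiplicative. For real $q\neq0$, the matrix $M(q)/|q|^2$ is the rotation represented by $q$. We write $\mathbf 1=(1,0)$.

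Direct computation gives $M\big((1,\mathrm i\mathbf e_3)/\sqrt2\big)=\nu_1\bar\nu_1^\top$. Rotations act transitively on orthonormal pairs. Multiplying on both sides by real unit quaternions therefore shows that each matrix $\pm\nu_r\nu_i^\top$ equals $M(q)$ for some $q\in\mathbb C^4$ with $|q|=1$.

## 3 Problem Description

Let the true angular velocity be $\Omega+b$, where $\Omega$ is the gyroscope reading and $b$ is unknown and constant. With accelerometer reading $a$ and known constant gravity $g$,

$$\dot R=R(\Omega+b)^\times,\qquad \dot v=Ra+g,\qquad \dot p=v,\qquad \dot b=0.\tag{1}$$

Choose units of time and length so that $|b|\le1$ and $|a|\le1$. Thus $T$ below is the physical duration multiplied by the bias bound. An input $u=(\Omega,a)$ is *admissible* if it is measurable, $|a|\le1$ and $|\Omega|\le\omega$. Here $\omega\ge1$ is arbitrary, and no constant will depend on it.

The state $\xi=(R,v,p,b)$ lies in $\mathcal M=\mathbf{SE}_2(3)\times\{|b|\le1\}$, with

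$$\operatorname{dist}(\xi,\xi')=\|R-R'\|+|v-v'|+|p-p'|+|b-b'|.$$

A *model with $n$ states* is a family of maps $u|_{[0,t]}\mapsto z(t)\in\mathbb R^n$, each continuous for the $L^\infty$ norm, with $z(0)=z_0$ fixed. This covers any well-posed smooth observer with its corrections switched off, and it provides a clock for free. An observer on a manifold is covered by Whitney embedding, at the cost of a factor of two.

The model is *$\varepsilon$-synchronous on $[0,T]$* if there are bijections $E_{t,z}:\mathcal M\to\mathcal M$, called the error maps, such that

$$\operatorname{dist}\Big(\xi(t),\,E_{t,z(t)}^{-1}\big(E_{0,z_0}(\xi(0))\big)\Big)\le\varepsilon\tag{2}$$

for every admissible input, every $\xi(0)$ and every $t\le T$. For $\varepsilon=0$, this says that the error $E_{t,z(t)}(\xi(t))$ is constant, as in [1, 3]. The drift is measured in the physical state space so that it cannot be hidden by rescaling the error.

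The problem is to find the least possible number of states $N(T,\varepsilon)$. For $T>0$ and $0<\varepsilon\le1$, set

$$L=\log\frac{2+T}{\varepsilon},\qquad \kappa=\frac{L}{\log(2+L/T)},\qquad \mathcal N=1+TL^2+\kappa^3.\tag{3}$$

Note that $L\ge\log2$. Since $T\le e^L$, a large $\mathcal N$ forces a large $L$.

For an input of duration $t$, define

$$\dot\Phi_s(b)=\Phi_s(b)(\Omega+b)^\times,\quad\Phi_0=I,\qquad F_a(b)=\int_0^t\Phi_s(b)a(s)\,\mathrm ds,$$

and $H_a(b)=\int_0^t(t-s)\Phi_s(b)a(s)\,\mathrm ds$. These functions are entire in $b$. The flow of (1) is

$$(R,v,p)\mapsto\big(R\Phi_t,\;v+gt+RF_a,\;p+vt+\tfrac12gt^2+RH_a\big).\tag{4}$$

## 4 Model Design

**Lemma 4.1.** *There is an $\varepsilon$-synchronous model on $[0,T]$ with at most $C\mathcal N$ states. Property (2) survives rounding each component of $z(t)$ to $CL$ bits.*

*Proof.* Split $[0,T]$ into $J=\lceil T/L\rceil$ intervals of length $\tau=T/J$. For each interval, store the Taylor coefficients in $b$, of degree less than $k$, of its increments $\Phi,F_a,H_a$. These $15\binom{k+2}3$ numbers obey a closed linear differential equation driven by $u$. Integrate it during that interval and freeze it afterwards.

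For real $x$ and $|b|\le1$, the derivative $\partial_x^k\Phi_t(xb)$ is $k!$ times an integral over a simplex of volume $t^k/k!$. The integrand is a product of rotations and $k$ factors $b^\times$. The derivative thus has norm at most $t^k$, and the three truncation errors are at most $\delta,\tau\delta,\tau^2\delta$, where $\delta=\tau^k/k!$.

Replace each truncated $\Phi$ by a nearest rotation, which at most doubles its error. Composing the resulting maps (4) up to time $t$ gives a bijection of $\mathcal M$, which we take as $E_{t,z}^{-1}$. The errors in $R,v,p$ are at most $2J\delta$, $2J\delta T$ and $4J\delta T^2$. Since $J\le1+2T$, their sum is at most $8(2+T)^3\delta$. This is at most $\varepsilon$ if $\delta\le e^{-6L}$.

Put $y=\max(1,L/T)$, so that $\tau\le L/y$ and $\kappa\ge L/\log(2+y)$. Take $k=\lceil C\kappa\rceil$ with $C$ large. Then $k/(e\tau)\ge\sqrt{2+y}$, and

$$\delta\le(e\tau/k)^k\le(2+y)^{-k/2}\le\tfrac12e^{-6L}.$$

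The number of states is at most $C(1+T/L)(1+\kappa)^3\le C\mathcal N$.

Finally, $\|\Phi_t(b)\|\le e^{Ct|b|}$ for complex $b$, and $\tau\le L$. All stored coefficients are therefore bounded by $e^{CL}$. Rounding them to precision $e^{-CL}$ keeps the total error below $\varepsilon$. ∎

## 5 Input Design

The model above stores about $k^3$ numbers for an interval of length at most about $k$. We now show that bounded inputs can excite a fixed fraction of them. Throughout this section, $k=2^m\ge2$, $h=2^{-12}$ and $0<\eta\le\eta_0$, where $\eta_0\le\frac12$ is a sufficiently small absolute constant.

### 5.1 Design of Individual Pulses

A *letter of level $j$*, where $1\le j\le m$, is a symbol $(j,r,i,\pm)$ with $r,i\in\{1,2,3\}$. By Section 2.2, we can choose real quaternions $q',q''$ of norm at most one with $M(q'+\mathrm iq'')=\pm\nu_r\nu_i^\top$. Fix a smooth real function $\varphi$, compactly supported in $(0,1)$, with $\int\varphi^2=1$. For $\lambda\in\mathbb C$, define

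$$q_\lambda(s)=(1+\lambda^2)\mathbf 1+\lambda^{4j}\varphi(s)(q'+\lambda q''),$$

$$\frac{\mathrm d\Psi}{\mathrm ds}=\Psi\,\big(h^jM(q_\lambda(s))\,b\big)^\times,\qquad\Psi(0)=I.$$

The *matrix* of the letter is $W(\lambda,b)=\Psi(1)$, which is entire in $(\lambda,b)$. The matrix of a word is the product of the matrices of its letters, in order.

**Lemma 5.1.** *The letter $(j,r,i,\pm)$ has the following properties.*

1. *At $\lambda=\mathrm i$,*
$$W(\mathrm i,b)=\exp(\pm h^j\ell_i\nu_r^\times)=I\pm h^j\ell_i\nu_r^\times+\tfrac12h^{2j}\ell_i^2\,\nu_r\nu_r^\top.\tag{5}$$
2. *For $|\lambda|\le2$ and complex $b$, one has $\|W(\lambda,b)\|\le\exp(C16^{-j}|b|)$.*
3. *For real $\lambda\in[-\eta,\eta]$, there is a smooth gyroscope signal with $|\Omega|\le\eta$ and duration $t\in[h^j/2,2h^j]$ such that $\Phi_t(b)=W(\lambda,b)$ for all $b$. For real $b$,*
$$\|W(\lambda,b)-\exp(tb^\times)\|\le Ct|b|\,\eta^{4j}.\tag{6}$$

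*Proof.* At $\lambda=\mathrm i$, we have $M(q_\lambda)=\pm\varphi^2\nu_r\nu_i^\top$, which gives item 1. For $|\lambda|\le2$, we have $|q_\lambda|\le C16^j$. Hence $h^j\|M(q_\lambda)\|\le C16^{-j}$, which gives item 2.

For item 3, $q_\lambda$ is real and $|q_\lambda|^2\in[\frac12,2]$. Introduce physical time by $\mathrm dt=h^j|q_\lambda|^2\mathrm ds$, and set $Q=M(q_\lambda)/|q_\lambda|^2$ and $\Omega^\times=Q^\top\dot Q$. Then $Q=I$ near both ends, and

$$\|Q-I\|\le C\eta^{4j},\qquad|\Omega|\le C(\eta^4/h)^j\le\eta.$$

Since $\dot\Psi=\Psi(Qb)^\times$, the product $\Psi Q$ solves the equation for $\Phi$. Variation of constants gives (6). ∎

### 5.2 Design of a Single Manoeuvre

**Lemma 5.2.** *There exist a gyroscope signal with $|\Omega|\le\eta$ and duration $t_*\le C_0k$, a space $\mathcal V$ of real polynomials on $\mathbb R^3$ of degree less than $k/2$, and a linear map $f\mapsto a_f$ from $\mathcal V$ to accelerometer signals, such that:*

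1. *$\dim\mathcal V\ge k^3/96$, and $|a_f(t)|\le\eta^{-C_0k}|f|$;*
2. *$|F_{a_f}(b)-f(b)\mathbf e_1|\le\eta^{-C_0k}|b|^k|f|$ whenever $|b|\le\frac12$;*
3. *$|\Phi_{t_*}(x\hat b)\hat b-\hat b|\le\frac1{100}$ for all real unit vectors $\hat b$ and all $x\in[0,1]$.*

*Proof.* **The word.** The inverse $\mathsf w^{-1}$ of a word is obtained by reversing it and changing every sign. By (5), it has the inverse matrix at $\lambda=\mathrm i$. For $\sigma\in\{0,1\}^3$, let

$$\mathsf w_{r,j,\sigma}=\prod_{i=1}^3\big[(j,r,i,+)\,(j,r+1,i,+)\big]^{\sigma_i2^{m-j}}.$$

Let $\mathsf T_{r,m+1}$ be the concatenation of the words $\mathsf w\mathsf w^{-1}$, as $\mathsf w$ ranges over all words of length at most 9 in the 18 letters of level $m$. Its length is an absolute constant. For $j=m,\dots,1$, define

$$\mathsf T_{r,j}=\prod_{\sigma\in\{0,1\}^3}\mathsf w_{r,j,\sigma}\,\mathsf T_{r,j+1}\,\mathsf w_{r,j,\sigma}^{-1},\qquad\text{and set}\quad\mathsf T=\mathsf T_{1,1}\mathsf T_{2,1}\mathsf T_{3,1}.$$

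Thus $\mathsf T$ traverses three trees of depth $m$, with eight children at each internal vertex.

A *run* is a power of a word of one or two letters of the same level. The word $\mathsf T$ splits into runs, with at most $C8^j$ runs at level $j$ and at most $k$ letters in each. Its length is therefore $P\le Ck^4$. Let $U_1,\dots,U_P$ be the matrices of its prefixes. Lemma 5.1 gives

$$\|U_l(\lambda,b)\|\le\exp\Big(Ck|b|\sum_j8^j16^{-j}\Big)\le e^{Ck|b|},\qquad|\lambda|\le2.$$

For real $|\lambda|\le\eta$, the word defines a gyroscope signal of duration $t_*\le Ck\sum_j(8h)^j\le Ck$.

Let $\mathcal P$ be the space of $\mathbb C^3$-valued polynomials in $b$ of degree less than $k$. It has dimension $D=3\binom{k+2}3$. Let $\pi$ denote Taylor truncation onto $\mathcal P$, and define

$$A(\lambda):(\mathbb C^3)^P\to\mathcal P,\qquad A(\lambda)y=\pi\sum_lU_l(\lambda,\cdot)\,y_l.$$

Cauchy's estimates give $\|A(\lambda)\|\le e^{Ck}$ for $|\lambda|\le2$.

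**The complex point.** In this step, all matrices are evaluated at $\lambda=\mathrm i$. Fix $r$ and a multi-index $\gamma$ with $|\gamma|<k$. Write

$$\gamma=4\alpha+\gamma',\qquad\gamma'\in\{0,1,2,3\}^3,\qquad\alpha=\sum_{j=1}^m2^{m-j}\sigma^{(j)},\quad\sigma^{(j)}\in\{0,1\}^3.$$

Let $V$ be the matrix of $\mathsf w_{r,1,\sigma^{(1)}}\cdots\mathsf w_{r,m,\sigma^{(m)}}$. Every $\mathsf T_{r,j}$ has matrix $I$. Hence the $U_l$ include $VW_{\mathsf w}$, where $W_{\mathsf w}$ is the matrix of any word of level $m$ and length at most 9, possibly empty.

By (5), $2h^m\ell_i\nu_{r'}^\times$ is the difference of two letter matrices of level $m$, for any $i$ and $r'$. The ranges of the $\nu_{r'}^\times$ span $\mathbb C^3$. Induction on the degree shows that $\ell^{\gamma'}y$, for any constant vector $y$, has the form $\sum_{\mathsf w}W_{\mathsf w}y_{\mathsf w}$. Here the words have length $|\gamma'|\le9$, and the $y_{\mathsf w}$ are constant vectors of norm at most $Ch^{-9m}|y|\le e^{Ck}|y|$.

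If $\alpha\ne0$, then (5) and $|\nu_r^\top\nu_{r+1}|=1$ show that the top-degree part of $V$ is $\Lambda\,\ell^{4\alpha}\nu_r\nu_{r+1}^\top$, where

$$|\Lambda|=\prod_{j=1}^m\big(h^{4j}/4\big)^{|\sigma^{(j)}|2^{m-j}}\ge e^{-Ck}.$$

The inequality uses $\sum_jj2^{m-j}\le2k$. If $\alpha=0$, then $V=I$. In both cases, there is a vector $y^{\gamma,r}$ of norm at most $e^{Ck}$ such that

$$A(\mathrm i)\,y^{\gamma,r}=V\ell^{\gamma'}\nu_r=\Lambda'\ell^\gamma\nu_r+\text{terms of lower degree},\qquad|\Lambda'|\ge e^{-Ck}.$$

The polynomials $\ell^\gamma\nu_r$ form a basis of $\mathcal P$, in which the standard monomials have coordinates of size at most $e^{Ck}$. Define a linear map $B$ by $B(\ell^\gamma\nu_r)=y^{\gamma,r}$. Then $\|B\|\le e^{Ck}$, and $A(\mathrm i)B$ is triangular when this basis is ordered by degree. Therefore

$$|\det(A(\mathrm i)B)|\ge e^{-CkD}.$$

**Passage to a real point.** The function $\det(A(\lambda)B)$ is entire, and is bounded by $e^{CkD}$ for $|\lambda|\le2$. After normalising it, Lemma A.1 gives a real $\lambda\in[-\eta,\eta]$ with

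$$|\det(A(\lambda)B)|\ge\eta^{CkD}.$$

Fix this $\lambda$ and its gyroscope signal. The matrix $A(\lambda)$ is real. Each of its $D$ singular values is at most $e^{Ck}$, and their product is at least $\eta^{CkD}\|B\|^{-D}$. Hence, for a large constant $C_1$, at most $D/48$ of them are smaller than $\eta^{C_1k}$.

**Proof of items 1 and 2.** Let $t_l$ be the time at which the $l$th letter ends. For real $y$, set

$$a=\delta^{-1}\sum_ly_l\,1_{[t_l-\delta,\,t_l]}.$$

For complex $|b|\le2$, we have $\|\dot\Phi_t(b)\|\le e^{Ck}$. The map $y\mapsto\pi F_a$ thus differs from $A(\lambda)$ by at most $\delta e^{Ck}$ in norm. Choose $\delta=\eta^{Ck}$ with $C$ large enough that this difference is at most $\frac12\eta^{C_1k}$ and that $\delta\le h^m/2$. The map then has a linear right inverse of norm at most $2\eta^{-C_1k}$, defined on a subspace of codimension at most $D/48$ in the real polynomials of $\mathcal P$.

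The real polynomials $f\mathbf e_1$ with $\deg f<k/2$ form a space of dimension $\binom{k/2+2}3\ge D/24$. Its intersection with that subspace defines $\mathcal V$, and $\dim\mathcal V\ge D/48\ge k^3/96$. The right inverse defines $a_f$, with $\pi F_{a_f}=f\mathbf e_1$, and item 1 follows.

On the complex unit ball, $|F_{a_f}|\le\eta^{-Ck}|f|$. By Cauchy's estimates on complex lines, the homogeneous part of degree $d$ is at most $\eta^{-Ck}|f||b|^d$. Summing over $d\ge k$ gives item 2.

**Proof of item 3.** By continuity, we may assume $b=x\hat b$ with $x>0$. Consider a run of level $j$. Its matrix is a power of a rotation $Y$, the matrix of one or two letters of total duration $t\le4h^j$. Let $w$ be a unit vector fixed by $Y$. By (6),

$$2\sin(tx/2)\,|w\times\hat b|=|\exp(tb^\times)w-w|\le Ctx\,\eta^{4j}.$$

Thus $|w\times\hat b|\le C\eta^{4j}$. Every power of $Y$ fixes $w$, so it moves $\hat b$ by at most $2|w\times\hat b|$, however long the run is. These displacements are subadditive under products of rotations. Their total is at most $C\sum_j8^j\eta^{4j}\le\frac1{100}$. ∎

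### 5.3 Design of Repeated Manoeuvres

The superlinear growth in $T$ comes from the next lemma, whose conditioning does not depend on the number of repetitions.

**Lemma 5.3.** *Let $\mathcal V$ be given by Lemma 5.2 with $\eta=\eta_0$, and let $J\ge1$. There exist a gyroscope signal with $|\Omega|\le\frac12$ and duration at most $C_2Jk$, and a linear map $(f_0,\dots,f_{J-1})\mapsto a$ on $\mathcal V^J$, such that*

$$|a(t)|\le e^{Ck}\max_l|f_l|,\qquad\max_{|b|\le1}|F_a(b)|\ge e^{-Ck}\Big(\sum_l|f_l|^2\Big)^{1/2}.$$

*Proof.* Let $\rho\le\frac12$ be a small absolute constant, fixed below. One period consists of the manoeuvre followed by a pause of length $S=4\pi k/\rho$ with $\Omega=0$. Its transition matrix is

$$G(b)=\Phi_{t_*}(b)\exp(Sb^\times).$$

Run $2J$ periods, numbered from zero. Apply $a_{f_l}$ during the manoeuvre of period $2l$, and set $a=0$ elsewhere. This gives the bound on $a$, and

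$$F_a=\sum_lG^{2l}F_{a_{f_l}}.\tag{7}$$

By Parseval's identity, there is $\theta\in[\pi/2,3\pi/2]$ for which $f=\sum_le^{2\mathrm il\theta}f_l$ satisfies $|f|^2\ge\sum_l|f_l|^2$. Let $\hat b$ be the direction that Lemma A.2 assigns to $f$.

We claim that every interval of length $\rho/k$ in $[0,\rho]$ contains a point $x$ at which $G(x\hat b)$ is a rotation through the angle $\theta$.

Lift $\Phi_{t_*}(x\hat b)$ to a unit quaternion $q(x)$ by solving $\dot q=\frac12q\,(\Omega+x\hat b)$. Then $|\mathrm dq/\mathrm dx|\le t_*/2$. Let $\chi(x)$ be the component of $q(x)$ in the plane spanned by $\mathbf 1$ and $\hat b$, and identify this plane with $\mathbb C$. The rotation $M(q)$ moves $\hat b$ by $2\sqrt{1-|\chi|^2}$, so item 3 of Lemma 5.2 gives $|\chi|\ge0.99$.

The corresponding lift of $G(x\hat b)$ has scalar part $\operatorname{Re}(\chi(x)e^{\mathrm iSx/2})$. Across the interval, the exponential makes a full turn. Meanwhile $\chi$ changes by at most $C_0\rho/2$, which is at most $0.1$ for small $\rho$. The scalar part therefore takes every value in $[-0.89,0.89]$, including $\cos(\theta/2)$. This proves the claim.

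At such a point $b=x\hat b$, let $w$ be a unit axis of $G$. The pause fixes $\hat b$, so

$$2\sin(\theta/2)\,|w\times\hat b|=|G\hat b-\hat b|\le\tfrac1{100}.$$

Since $|\hat b^\top\mathbf e_1|\le1/\sqrt3$, it follows that $|w\times\mathbf e_1|\ge\frac34$. Complete $w$ to an orthonormal basis $w,w_1,w_2$. For one choice of sign, the unit vector $\mu=(w_1\pm\mathrm iw_2)/\sqrt2$ satisfies

$$\mu^\top G=e^{\mathrm i\theta}\mu^\top,\qquad|\mu^\top\mathbf e_1|=|w\times\mathbf e_1|/\sqrt2\ge\tfrac12.$$

Multiply (7) by $\mu^\top$. Item 2 of Lemma 5.2 extends by linearity to the complex polynomial $f$, and gives

$$|F_a(b)|\ge\tfrac12|f(b)|-\eta_0^{-C_0k}\rho^k|f|.$$

Divide $[0,\rho]$ into $k$ equal intervals, and take one such point from every second interval. Lemma A.2 then yields

$$\max_{|b|\le1}|F_a(b)|\ge\Big(\tfrac12e^{-Ck}\rho^{k/2}-\eta_0^{-C_0k}\rho^k\Big)|f|,$$

with $C$ independent of $\rho$. Fix $\rho$ so small that, for all $k\ge2$, the second term is at most half the first. ∎

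## 6 Dimension Analysis

We first fit the construction to a given horizon and tolerance.

**Lemma 6.1.** *Suppose that $\mathcal N$ exceeds a suitable absolute constant. There exist a gyroscope signal on $[0,T]$ with $|\Omega|\le\frac12$, an integer $K\ge c\mathcal N$, and a linear family of accelerometer signals $a_x$, $x\in\mathbb R^K$, such that*

$$|a_x(t)|\le\max_i|x_i|,\qquad\max_{|b|\le1}|F_{a_x}(b)|\ge e^{-L/20}|x|.\tag{8}$$

*Proof.* Let $c_0$ be a small absolute constant. Signals shorter than $T$ are extended by zero.

Suppose first that $T\ge L$. Then $\mathcal N\le CTL^2$, and $L$ is large. Choose a power of two $k\in[c_0L/2,c_0L]$, and apply Lemma 5.3 with $J=\lfloor T/(C_2k)\rfloor\ge1$. Then

$$K=J\dim\mathcal V\ge cTk^2\ge c\mathcal N.$$

Take orthonormal coordinates in each copy of $\mathcal V$, and scale the signals by $e^{-Ck}$ to obtain the first inequality in (8). The second then holds with the factor $e^{-Ck}$, which is at least $e^{-L/20}$ when $c_0$ is small.

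Suppose next that $T<L$. Since $\log^3(2+y)\le Cy$ for $y\ge1$, we have $\mathcal N\le1+C\kappa^3$. Hence $\kappa$ is large, and also $\kappa\le L$. Choose a power of two $k\in[c_0\kappa/2,c_0\kappa]$, and apply Lemma 5.2 with

$$\eta=\min\{\eta_0,\;T/(2C_0L)\}.$$

Then $K=\dim\mathcal V\ge c\mathcal N$. Take $\rho=\eta^{C_3}$ with $C_3\ge1$ large. Lemma A.2 and item 2 of Lemma 5.2 give

$$\max_{|b|\le\rho}|F_{a_f}(b)|\ge\big(e^{-Ck}\rho^{k/2}-\eta^{-C_0k}\rho^k\big)|f|\ge\eta^{C_3k}|f|.$$

Speed up the manoeuvre by using the signals $(2\eta)^{-1}\Omega(t/(2\eta))$ and $a_f(t/(2\eta))$. The duration is now at most $2\eta C_0k\le T$, the rate is at most $\frac12$, and the response is $2\eta F_{a_f}(2\eta b)$. After scaling the accelerometer signals, (8) holds with the factor $\eta^{Ck}$. Finally,

$$k\log(1/\eta)\le Cc_0\,\kappa\log(2+L/T)=Cc_0L,$$

so this factor is at least $e^{-L/20}$ when $c_0$ is small. ∎

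**Theorem 6.2.** *Consider the system (1) with $|b|\le1$, $|a|\le1$ and $|\Omega|\le\omega$, where $\omega\ge1$. Let $T>0$ and $0<\varepsilon\le1$, and define $L$ and $\mathcal N$ by (3). Then the following hold with absolute constants.*

1. *The least number of states of an $\varepsilon$-synchronous model satisfies*
$$c\,\mathcal N\le1+N(T,\varepsilon)\le C\mathcal N.$$
2. *Suppose that a model with $n$ states admits real functions $\mathcal L_0,\mathcal L_T$ such that*
$$\mathcal L_0(\xi)=\operatorname{tr}(I-R)+|v|^2+|p|^2+\psi(b)$$
*for some function $\psi$, and $|\mathcal L_T(z(T),\xi(T))-\mathcal L_0(\xi(0))|\le\varepsilon^2$ along all trajectories with admissible inputs. Then $1+n\ge c\,\mathcal N$.*
3. *Drop continuity, and instead require each $z(t)$ to be a string of $n$ bits. If $\mathcal N\ge C$, the least $n$ for which (2) can hold lies between $cL\mathcal N$ and $CL\mathcal N$.*
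4. *If $\varepsilon\le(2+T)^{-2}$, item 1 also holds for the attitude subsystem with state $(R,b)$ and input $\Omega$.*

*Proof.* Lemma 4.1 gives the upper bounds, with $F_a$ and $H_a$ omitted for item 4. For the lower bounds, we may assume that $\mathcal N$, and hence $L$, is large. Take $\Omega$, $K$ and $a_x$ from Lemma 6.1. Since $K\ge c\mathcal N\ge c(2+T)$ and $\varepsilon\le1$,

$$e^{-L/20}\sqrt K/\varepsilon\ge c\,e^{9L/20}.\tag{9}$$

**Proof of item 1.** Suppose that a model has $n\le K/2$ states. The inputs $(\Omega,a_x)$ are admissible for $x\in[-1,1]^K$. By Lemma A.3, there is such an $x$, with $|x|^2\ge K/2$, for which the two inputs $(\Omega,\pm a_x)$ give the same $z(T)$. By (8) and (9), some $|b|\le1$ has $|F_{a_x}(b)|>\varepsilon$.

Start both trajectories at $(I,0,0,b)$. By (4), their final velocities differ by more than $2\varepsilon$. But (2) would place both final states within $\varepsilon$ of the same point. Hence $N(T,\varepsilon)>K/2$.

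**Proof of item 2.** If $n\le K/2$, choose $x$ and $b$ as above. By (4), the trajectory from $(I,0,0,b)$ under $a_x$ has the same endpoint as the trajectory from $(I,2F_{a_x}(b),p',b)$ under $-a_x$, for a suitable $p'$. The two values of $\mathcal L_T$ are therefore equal. The two values of $\mathcal L_0$ differ by at least $4|F_{a_x}(b)|^2>2\varepsilon^2$, which is a contradiction.

**Proof of item 3.** The value of $z(T)$ partitions $[-1,1]^K$ into at most $2^n$ sets. By (2), (4) and (8), each has diameter at most $2\varepsilon e^{L/20}$, so it lies in a ball of that radius. A ball of radius $r$ in $\mathbb R^K$ has volume at most $(Cr/\sqrt K)^K$. Comparing volumes and using (9) gives $2^n\ge(ce^{9L/20})^K$. Hence $n\ge cLK$.

**Proof of item 4.** Let $|x|=1$ and $|s|\le\frac12$. Let $\Phi^s$ be the transition matrix at time $T$ for the admissible gyroscope signal $\Omega+sa_x$. Variation of constants, as in Lemma 4.1, gives

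$$\partial_s\Phi^s\big|_{s=0}=F_{a_x}^\times\Phi^0,\qquad\|\partial_s^3\Phi^s\|\le T^3.$$

Set $s=e^{-L/40}(2+T)^{-3/2}$. By (8),

$$\max_{|b|\le1}\|\Phi^s-\Phi^{-s}\|\ge2se^{-L/20}-\tfrac13s^3T^3\ge se^{-L/20}.$$

The hypothesis gives $2+T\le e^{L/3}$, so the right-hand side is at least $e^{11L/120}\varepsilon>2\varepsilon$. An $\varepsilon$-synchronous model must therefore separate $x$ from $-x$ everywhere on the unit sphere of $\mathbb R^K$. By the Borsuk–Ulam theorem, it has at least $K$ states. ∎

**Remark 6.3.** The function $\mathcal L_0$ in item 2 is the Lyapunov function of [1], with the observer initialised at the identity, plus an arbitrary bias term. No form is assumed for $\mathcal L_T$. A different symmetry group or error definition therefore cannot avoid the bound.

**Remark 6.4.** Items 1–3 use a single gyroscope signal for each pair $(T,\varepsilon)$, and this signal may be disclosed to the designer in advance. Its rate never exceeds half the bias bound. The constants have not been optimised, and the proof gives no useful numerical bound for a particular IMU.

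## 7 Conclusion

Without bias, the architecture of [1] stays exactly synchronous for all time with 25 states. With an unknown constant gyroscope bias and the input bounds of Section 3, keeping a fixed tolerance for a long time $T$ takes on the order of $T\log^2T$ states, or $T\log^3T$ bits, in the worst case. Piecewise Taylor expansion in the bias attains the optimal order for every horizon and tolerance.

These bounds concern synchrony, and they do not exclude a convergent bias observer of fixed dimension. They show that such an observer cannot remain even approximately synchronous over arbitrarily long intervals without corrections. Its stability analysis must allow the error to change during propagation.

## A Lemmas and Proofs

The first lemma is a case of the classical two-constants theorem.

**Lemma A.1.** *Let $\Delta$ be entire, with $|\Delta|\le1$ on $|\lambda|\le2$. For $0<\eta\le\frac12$,*

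$$\max_{[-\eta,\eta]}|\Delta|\ge|\Delta(\mathrm i)|^{6\log(3/\eta)}.$$

*Proof.* Assume $\Delta\not\equiv0$, and call the maximum $\mu$. Write $\lambda=\frac\eta2(w+w^{-1})$ with $|w|\ge1$. The function $\log|w|$ is continuous, vanishes on $[-\eta,\eta]$, and is harmonic elsewhere. Moreover, $|w|$ differs from $2|\lambda|/\eta$ by at most one. Thus $|w|\ge3/\eta$ on $|\lambda|=2$, and $|w|\le2.5/\eta$ at $\lambda=\mathrm i$. The maximum principle on the slit disc gives

$$\log|\Delta(\lambda)|\le\Big(1-\frac{\log|w|}{\log(3/\eta)}\Big)\log\mu.$$

At $\lambda=\mathrm i$, the bracket is at least $\log(1.2)/\log(3/\eta)$, and $\log1.2>\frac16$. ∎

**Lemma A.2.** *Let $k\ge2$ be even, and let $f$ be a complex polynomial in three variables of degree less than $k/2$. There is a real unit vector $\hat b$, with $|\hat b^\top\mathbf e_1|\le1/\sqrt3$, that has the following property. For any $0<\rho\le1$ and any $k/2$ points $x_l\in[0,1]$ with mutual distances at least $\rho/k$,*

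$$\max_l|f(x_l\hat b)|\ge e^{-Ck}\rho^{k/2}|f|.$$

*Proof.* Put $d=k/2$. Let $\phi$ be a univariate polynomial of degree less than $d$. For complex $|x|\le1$, Lagrange interpolation gives

$$|\phi(x)|\le\sum_{l=1}^d\frac{(2k/\rho)^{d-1}}{(l-1)!\,(d-l)!}\,\max_l|\phi(x_l)|\le e^{4k}\rho^{-k/2}\max_l|\phi(x_l)|.\tag{10}$$

The norm $|f|$ is at most the maximum modulus of $f$ on the unit torus. Apply (10) in each variable with $\rho=\frac12$. This gives a point $b_*\in[0,\frac14]\times[\frac14,\frac12]^2$ with $|f(b_*)|\ge e^{-Ck}|f|$. Take $\hat b=b_*/|b_*|$, and apply (10) to $\phi(x)=f(x\hat b)$ at $x=|b_*|\le1$. ∎

**Lemma A.3.** *Let $n<K$, and let $z:[-1,1]^K\to\mathbb R^n$ be continuous. Then $z(x)=z(-x)$ for some $x$ with $|x|^2\ge K-n$.*

*Proof.* The values at $1,\dots,K$ of the real polynomials of degree at most $n$ form a subspace of $\mathbb R^K$ of dimension $n+1$. Each unit vector $y$ in it has at least $K-n$ nonzero coordinates. Divide $y$ by the $(K-n)$th largest of its absolute coordinates, and clip each entry to $[-1,1]$. This defines a continuous odd map from an $n$-sphere into the cube. Every point of its image has at least $K-n$ entries equal to $\pm1$. Compose this map with $z$ and apply the Borsuk–Ulam theorem, which states that a continuous map from the $n$-sphere to $\mathbb R^n$ takes equal values at some pair of antipodal points. ∎
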